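# On Relaxation Schedules of Nearly Linear Length, with an Application to Learning on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of relaxations learns a function on a graph by repeatedly moving the value of one vertex towards the average of its neighbors. Marié and Herbster proved linear convergence of its steepest-descent form for three learning problems, with worst cases of order $n^4$, $n^2$ and $n^4$ steps. We give their update rules a relaxation factor and show that every graph has a periodic schedule of vertices and factors that reaches relative accuracy $\epsilon$ in $O(n\log^3 n\,\log(n/\epsilon))$ steps, for each of the three problems. The schedule is independent of the label values and of the starting point, and can be computed in randomized polynomial time. The dependence on $n$ is optimal up to logarithms, and the condition number enters only through its squared logarithm. Factors in $[0,2+\eta]$ suffice for a nearly linear bound, whereas factors in $[0,2]$ can require $\Omega(n^2)$ steps.

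**Keywords:** Learning on graphs, method of relaxations, coordinate descent, step size schedules.

## 1 Introduction

We consider the problem of extending labels, known on $l$ vertices of a graph, to the other $N=n-l$ vertices, so that the resulting function has small energy. The *method of relaxations* does this with very limited means. It stores one number per vertex, and each step replaces one of these numbers using only its neighborhood. We ask how many such steps are needed.

Marié and Herbster [MH06, Theorem 5] analyze the method as steepest coordinate descent with exact line search. For the Dirichlet problem they show that the excess energy after $k$ steps is at most $c^k$ times its initial value, where $c=1-l\lambda_2/((n^2-l^2)\lambda_n)$ and $\lambda_2,\lambda_n$ are the extreme non-zero Laplacian eigenvalues. This comes from the estimate $1-1/(N\kappa)$, in which $\kappa$ is the condition number. They also treat a regularized problem and a zero-mean problem.

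Later work sharpened the analysis of greedy selection [GO12, NSL+15]. For a random order, the worst case is $n^4$ up to logarithms [GPZ25]; see [ANP25] for graphs without boundary. To our knowledge, the best general bounds for coordinate methods are those of accelerated coordinate descent [LS13, AQRY16]. They are of order $N\sqrt\kappa$ or better, but still of order $n^2$ on a path and $n^{5/2}$ on a barbell. Over-relaxation gives a similar square root on consistently ordered systems [You54]. Schedules with long steps are known to speed up Jacobi and gradient iterations [YM14, AP25], but these move information by one edge per sweep, and so need order $n^2$ vertex updates on a path.

In this paper we keep the three update rules of [MH06], multiply each step by a *relaxation factor*, and fix the vertices and the factors in advance. Our main result, Theorem 1, gives on every graph the convergence constant

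$$c=1-\frac{1}{C\,N\log N\,\log^2(2\kappa)}$$

over each period of the schedule, with $C$ absolute. Since $\kappa\le n^3$, the equivalent of polylogarithmically many sweeps is always enough. One schedule serves all label values and all starting points, so the factors cannot encode the solution. Giving up exact line search is necessary: with it, no choice of vertices improves the orders $n^4,n^2,n^4$ (Proposition 1).

Laplacian systems can be solved in time nearly linear in the number of edges by other means [ST14, KOSZ13, JS21], and we do not improve those running times. Such solvers work on auxiliary graphs or on flows. The method of [HJPW21] works on vertex values, but shifts a whole side of a cut at each step. Our result concerns what the elementary vertex update can do alone.

The problems and the notation are set up in Sects. 2 and 3. Sect. 4 contains the central construction, by which a line search along a direction involving $s$ vertices is reproduced exactly by $O(s)$ relaxations. Its use of an uninitialized coordinate as a register is in the spirit of [BC92]. Sect. 5 is an auxiliary step, assembled from known techniques, which supplies good directions with small support. Relaxing along a redundant multilevel family is the view of multigrid in [Gri94]. Cutting an embedded graph into local pieces follows [LOT14] and, across scales, [She17], and the trace-exponential potential is that of [AK07]. We prove the main theorem in Sect. 6 and lower bounds in Sect. 7.

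## 2 The Dirichlet Problem and Its Two Variants

Let $G$ be a connected simple graph on $n$ vertices, with degrees $d_v$ and Laplacian $\mathbf L$. Let $K$ be the set of $l\ge1$ labelled vertices and $U$ the set of $N\ge 3$ unlabelled ones. The subgraph $G^{(U)}$ induced on $U$ need not be connected. Each problem of [MH06] minimizes

$$E(\mathbf g)=\mathbf g^\top(\mathbf L+a\mathbf I)\mathbf g\qquad\text{subject to } g_v=y_v\ \ (v\in K).$$

In **(P1)**, $a=0$. In **(P2)**, $a>0$. In **(P3)**, $a=0$ and there is the further constraint $\sum_v g_v=0$. We write $\mathbf g^*$ for the minimizer.

Differences of feasible functions form a space $\mathcal X\subseteq\mathbb R^U$. It is all of $\mathbb R^U$ for (P1) and (P2), and consists of the vectors with sum zero for (P3). Each $v\in U$ has a direction in $\mathcal X$:

$$\mathbf h_v=\mathbf e_v\ \text{ for (P1), (P2)},\qquad \mathbf h_v=\mathbf e_v-\tfrac1N\mathbf 1_U\ \text{ for (P3)}.$$

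A *relaxation of $v$ with factor $\omega$* moves $\mathbf g$ along $\mathbf h_v$ by $\omega$ times the exact line search step. For (P1) and (P2) this reads

$$g_v\leftarrow(1-\omega)\,g_v+\frac{\omega}{d_v+a}\sum_{u\sim v}g_u .$$

For (P3) it changes $g_v$ and then restores the zero sum by a common shift on $U$. With $\omega=1$ these are the rules (19)–(22) of [MH06]. A *schedule* is a fixed sequence of pairs $(v,\omega)$.

## 3 Notation

Logarithms are natural unless a base is shown, implied constants are absolute, and $|\cdot|$ is the Euclidean norm. Let $\mathbf A=\mathbf L|_U+a\mathbf I$, where $\mathbf L|_U$ is the principal submatrix on $U$. Let $\mu_1\le\dots\le\mu_N$ be its eigenvalues and $\kappa=\mu_N/\mu_1$. Every vertex is joined to $K$ by a path of at most $N$ edges, so Cauchy–Schwarz gives $x_v^2\le N\,\mathbf x^\top\mathbf L|_U\mathbf x$. Together with $\lambda_n\le n$, this yields

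$$\mu_1\ge a+N^{-2},\qquad \mu_N\le a+n,\qquad \kappa\le n^3. \tag{1}$$

We give $\mathbb R^U$ the inner product $\langle\mathbf x,\mathbf z\rangle=\mathbf x^\top\mathbf A\mathbf z$, with norm $\|\cdot\|$. Unit vectors, orthogonality, adjoints $\mathbf M^\dagger$, operator norms and the Hilbert–Schmidt norm $\|\mathbf M\|_{HS}^2=\operatorname{tr}\mathbf M^\dagger\mathbf M$ all refer to this inner product. The map $\mathbf u\mathbf z^\dagger$ sends $\mathbf x$ to $\langle\mathbf z,\mathbf x\rangle\mathbf u$. We write $s(\mathbf p)$ for the number of vertices of $U$ at which $\mathbf p$ is non-zero.

The error $\mathbf x=(\mathbf g-\mathbf g^*)|_U$ lies in $\mathcal X$, and optimality of $\mathbf g^*$ gives $E(\mathbf g)-E(\mathbf g^*)=\|\mathbf x\|^2$. For a unit vector $\mathbf u$ put

$$\mathbf R_{\mathbf u}(\theta)=\mathbf I+(\theta-1)\mathbf u\mathbf u^\dagger .$$

We call this a relaxation along $\mathbf u$ with *multiplier* $\theta$. It is self-adjoint, and $\mathbf R_{\mathbf u}(\theta)\mathbf R_{\mathbf u}(\theta')=\mathbf R_{\mathbf u}(\theta\theta')$. Whatever the labels are, relaxing $v$ with factor $\omega$ multiplies the error by $\mathbf R_{\hat{\mathbf h}_v}(1-\omega)$, where $\hat{\mathbf h}_v=\mathbf h_v/\|\mathbf h_v\|$.

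A sequence of relaxations is *$B$-bounded* if the product of every run of consecutive terms has norm at most $B$.

## 4 Products of Relaxations

The results of this section hold in any finite-dimensional real inner product space. Fix $\Gamma\ge2$. Two unit vectors are *linked* if both the sine and the absolute cosine of their angle are at least $1/\Gamma$.

### 4.1 Two Directions

**Lemma 1.** *Let $\mathbf u,\mathbf v$ be linked, and write $\mathbf v=\gamma\mathbf u+\sigma\mathbf f$ with $\sigma>0$ and $\mathbf f$ a unit vector orthogonal to $\mathbf u$.*

1. *For every real $\beta$, each of the shears $\mathbf I+\beta\mathbf u\mathbf f^\dagger$ and $\mathbf I+\beta\mathbf f\mathbf u^\dagger$ is a product of 14 relaxations along $\mathbf u$ and $\mathbf v$. The multipliers and their reciprocals are at most $(1+|\beta|)\Gamma^{O(1)}$ in absolute value.*
2. *The rotation of the plane of $\mathbf u,\mathbf v$ that takes $\mathbf u$ to $\mathbf v$ is a product of 42 such relaxations, and so is its inverse. The multipliers and their reciprocals are at most $\Gamma^{O(1)}$ in absolute value.*

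*Proof.* Let $\rho=\gamma^2/(1+\gamma^2)$ and $\mathbf X=\mathbf R_{\mathbf v}(\rho)\mathbf R_{\mathbf u}(2)$. Then

$$\mathbf X\mathbf v=\mathbf R_{\mathbf v}(\rho)(\mathbf v+\gamma\mathbf u)=\gamma\mathbf u,$$

$$(\mathbf X^{-1})^\dagger\mathbf v=\mathbf R_{\mathbf v}(1/\rho)\Big(\mathbf v-\frac\gamma2\mathbf u\Big)=\frac1\gamma\mathbf u+\frac{\sigma(2+\gamma^2)}{2\gamma^2}\mathbf f .$$

With $\beta_0=\sigma(2+\gamma^2)/\gamma$ it follows that

$$\mathbf Y:=\mathbf X\,\mathbf R_{\mathbf v}(-1)\,\mathbf X^{-1}=\mathbf I-2\mathbf u\mathbf u^\dagger-\beta_0\mathbf u\mathbf f^\dagger .$$

Hence, for $\theta\neq0$,

$$\mathbf R_{\mathbf u}(-\theta)\,\mathbf Y\,\mathbf R_{\mathbf u}(1/\theta)=\mathbf I+\theta\beta_0\,\mathbf u\mathbf f^\dagger ,$$

and the left side is a product of seven relaxations. Note that $2/\Gamma\le|\beta_0|\le3\Gamma$ and $1/(2\Gamma^2)\le\rho\le1$.

Write $\beta$ as the sum of $|\beta|+1$ and $\beta-|\beta|-1$. Both have absolute value between $1$ and $2|\beta|+1$. Multiplying the two corresponding shears gives $\mathbf I+\beta\mathbf u\mathbf f^\dagger$. Reversing the order of the 14 relaxations gives its adjoint.

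For the rotation we use three shears, as in [Pae86]. In the basis $(\mathbf u,\mathbf f)$, with $\tau=(1-\gamma)/\sigma\le2\Gamma$,

$$\begin{pmatrix}1&-\tau\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\sigma&1\end{pmatrix}\begin{pmatrix}1&-\tau\\0&1\end{pmatrix}=\begin{pmatrix}\gamma&-\sigma\\\sigma&\gamma\end{pmatrix}.$$

Negating the three coefficients gives the inverse. □

### 4.2 A Walk of Directions

We now carry one coordinate along a walk by rotations, and let it interact with the directions it meets. Rotations preserve the norm, so a long walk causes no exponential growth.

**Lemma 2.** *Let $\mathbf u_0,\dots,\mathbf u_m$ be unit vectors, with $m\le\Gamma$ and consecutive vectors linked. Let $\mathbf p=\sum_t\pi_t\mathbf u_t$ be a unit vector with $\sum_t|\pi_t|\le\Gamma$ and $|\langle\mathbf p,\mathbf u_0\rangle|\ge1/\Gamma$. Then $\mathbf I-\mathbf p\mathbf p^\dagger$ is the product of a $\Gamma^{O(1)}$-bounded sequence of at most $294m+2$ relaxations along the $\mathbf u_t$.*

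*Proof.* Write $\mathbf p=\alpha\mathbf u_0+\mathbf z$ with $\mathbf z\perp\mathbf u_0$. Let $\mathbf f_t$ and $\mathbf O_t$ be the unit vector and the rotation of Lemma 1 for the pair $(\mathbf u_{t-1},\mathbf u_t)$. Put $\mathbf Q_0=\mathbf I$ and $\mathbf Q_t=\mathbf O_t\cdots\mathbf O_1$, so that $\mathbf Q_t\mathbf u_0=\mathbf u_t$. The unit vectors $\tilde{\mathbf f}_t=\mathbf Q_{t-1}^{-1}\mathbf f_t$ are orthogonal to $\mathbf u_0$.

*Expanding $\mathbf z$.* The map $\tilde{\mathbf O}_t=\mathbf Q_{t-1}^{-1}\mathbf O_t\mathbf Q_{t-1}$ is a rotation in the plane of $\mathbf u_0$ and $\tilde{\mathbf f}_t$. Since $\mathbf Q_t=\mathbf Q_{t-1}\tilde{\mathbf O}_t$, we have $\mathbf u_t=\tilde{\mathbf O}_1\cdots\tilde{\mathbf O}_t\mathbf u_0$. Each $\tilde{\mathbf O}_i$ changes a unit vector by a vector of norm at most 2 in its own plane. So the part of $\mathbf u_t$ orthogonal to $\mathbf u_0$ is a combination of the $\tilde{\mathbf f}_i$ with coefficients in $[-2,2]$. Therefore

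$$\mathbf z=\sum_{t=1}^m\beta_t\tilde{\mathbf f}_t,\qquad|\beta_t|\le2\Gamma .$$

*Long shears.* Let $|\nu|\le\Gamma$ and $\mathbf S_t=\mathbf I+\nu\beta_t\mathbf f_t\mathbf u_{t-1}^\dagger$. Then

$$\mathbf O_t\mathbf S_t=\mathbf Q_t\big(\mathbf I+\nu\beta_t\tilde{\mathbf f}_t\mathbf u_0^\dagger\big)\mathbf Q_{t-1}^{-1}.$$

The product over $t$ telescopes, and its cross terms vanish because $\tilde{\mathbf f}_t\perp\mathbf u_0$. Thus

$$\mathbf O_1^{-1}\cdots\mathbf O_m^{-1}\,(\mathbf O_m\mathbf S_m)\cdots(\mathbf O_1\mathbf S_1)=\mathbf I+\nu\,\mathbf z\mathbf u_0^\dagger. \tag{2}$$

By Lemma 1 the left side consists of $98m$ relaxations.

After each block $\mathbf O_t\mathbf S_t$ or $\mathbf O_t^{-1}$, the product applied so far is an isometry times $\mathbf I+\nu(\sum_{i\le j}\beta_i\tilde{\mathbf f}_i)\mathbf u_0^\dagger$ for some $j$. This product and its inverse have norm at most $1+2\Gamma^3$. A block has at most 56 relaxations, so every initial product and its inverse have norm $\Gamma^{O(1)}$. The product of a run is one initial product times the inverse of another. The sequence (2) is therefore $\Gamma^{O(1)}$-bounded. Reversing it gives $\mathbf I+\nu\,\mathbf u_0\mathbf z^\dagger$ with the same bound.

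*The projection.* We claim that

$$\mathbf I-\mathbf p\mathbf p^\dagger=(\mathbf I-\alpha^{-1}\mathbf u_0\mathbf z^\dagger)\;\mathbf R_{\mathbf u_0}(0)\;(\mathbf I-\mathbf z\mathbf u_0^\dagger)\;(\mathbf I+\mathbf u_0\mathbf z^\dagger)\;\mathbf R_{\mathbf u_0}(\alpha). \tag{3}$$

Take $\mathbf x=\xi\mathbf u_0+\mathbf x'$ with $\mathbf x'\perp\mathbf u_0$, and let $\zeta=\langle\mathbf p,\mathbf x\rangle=\alpha\xi+\langle\mathbf z,\mathbf x'\rangle$. The two rightmost maps send $\mathbf x$ to $\zeta\mathbf u_0+\mathbf x'$. The next two send this to $\mathbf x'-\zeta\mathbf z$. As $\|\mathbf z\|^2=1-\alpha^2$, the last map adds $(\xi-\alpha\zeta)\mathbf u_0$. The result is $\mathbf x-\zeta\mathbf p$, which proves (3).

Formula (3) concatenates five $\Gamma^{O(1)}$-bounded sequences, of total length $3\cdot98m+2$. □

## 5 Search Directions with Small Support

A schedule has to reduce all initial errors at once, so we follow the linear map $\mathbf M$ that sends the initial error to the current one. An exact line search along a unit vector $\mathbf p$ gives

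$$\|(\mathbf I-\mathbf p\mathbf p^\dagger)\mathbf M\|_{HS}^2=\|\mathbf M\|_{HS}^2-\|\mathbf M^\dagger\mathbf p\|^2. \tag{4}$$

In view of Lemma 2, we look for a direction whose gain is large compared with $s(\mathbf p)$. Throughout,

$$\Lambda=C_0\,N\log N\,\log^2(2\kappa),$$

where $C_0$ is a sufficiently large absolute constant. Running times refer to real arithmetic, with sampling and symmetric eigendecomposition counted as polynomial-time operations.

### 5.1 Problems (P1) and (P2)

**Lemma 3.** *For every linear map $\mathbf M$ on $\mathbb R^U$ there is a unit vector $\mathbf p$, whose support is connected in $G^{(U)}$, such that*

$$\|\mathbf M^\dagger\mathbf p\|^2\ge\frac{s(\mathbf p)}{\Lambda}\,\|\mathbf M\|_{HS}^2 .$$

*It can be found in expected polynomial time.*

*Proof.* The case $\mathbf M=0$ is trivial, so assume $\|\mathbf M\|_{HS}=1$. For $\mathbf p\ne0$ define

$$q(\mathbf p)=\frac{\|\mathbf M^\dagger\mathbf p\|}{\|\mathbf p\|\sqrt{s(\mathbf p)}}\le1 .$$

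The restrictions $\mathbf p_i$ of $\mathbf p$ to the components of its support are mutually orthogonal. By Cauchy–Schwarz, $\sum_i\|\mathbf p_i\|\sqrt{s(\mathbf p_i)}\le\|\mathbf p\|\sqrt{s(\mathbf p)}$, so $\max_iq(\mathbf p_i)\ge q(\mathbf p)$. It is thus enough to find any $\mathbf p$ with $q(\mathbf p)^2\ge1/\Lambda$.

*An embedding.* Merge $K$ into one vertex $o$. Give the edges inside $U$ weight $w_{uv}=1$, and let $w_{uo}$ be $a$ plus the number of labelled neighbors of $u$. For a scalar or vector function $F$ on $U\cup\{o\}$, let

$$\mathcal E(F)=\sum_{\{u,v\}}w_{uv}|F_u-F_v|^2 ,$$

and let $\mathcal E(\cdot,\cdot)$ be the associated bilinear form. If $\mathbf p$ is scalar and vanishes at $o$, then $\mathcal E(\mathbf p)=\|\mathbf p\|^2$.

Take an orthonormal basis $(\boldsymbol\varepsilon_i)$ of $\mathbb R^U$. Set $F_v=((\mathbf M\boldsymbol\varepsilon_i)_v)_{i\le N}$ and $F_o=0$. Then $\mathcal E(F)=1$ and $\sum_v|F_v|^2\le1/\mu_1$.

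For $\mathbf p\in\mathbb R^U$ and $\mathbf r\in\mathbb R^N$, let $\mathbf p\otimes\mathbf r$ be the function $v\mapsto p_v\mathbf r$. Define its *cost* as $|\mathbf r|\,\|\mathbf p\|\sqrt{s(\mathbf p)}$. We have

$$\mathcal E(F,\mathbf p\otimes\mathbf r)=\sum_ir_i\langle\boldsymbol\varepsilon_i,\mathbf M^\dagger\mathbf p\rangle\le q(\mathbf p)\cdot\operatorname{cost}(\mathbf p\otimes\mathbf r). \tag{5}$$

We will decompose $F$ into such terms with small total cost.

By the Johnson–Lindenstrauss lemma [JL84], there are points $\Psi_v\in\mathbb R^D$, with $D=O(\log N)$, such that

$$|F_u-F_v|\le|\Psi_u-\Psi_v|\le2|F_u-F_v|\qquad(u,v\in U\cup\{o\}).$$

A scaled random projection provides them with probability at least $1/2$. In particular $\mathcal E(\Psi)\le4$.

*Partitions of unity.* Let $J=\lceil\frac12\log_2\kappa\rceil$ and $\Delta_j=2^j(N\mu_N)^{-1/2}$ for $0\le j\le J$, so that $N\Delta_J^2\ge1/\mu_1$. Let $V_j$ be the volume of a ball of radius $\Delta_j$ in $\mathbb R^D$, and put

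$$\phi_j(x)=\frac{D+2}{2V_j}\Big(1-\frac{|x|^2}{\Delta_j^2}\Big)_+ .$$

A uniform point $X$ of the unit ball has $\mathbb E|X|^2=D/(D+2)$ and $\mathbb E|X|^4=D/(D+4)$. Hence

$$\int\phi_j=1,\qquad V_j\int\phi_j^2=\frac{2(D+2)}{D+4}\le2,\qquad V_j\int(\partial_1\phi_j)^2=\frac{D+2}{\Delta_j^2}.$$

For $\xi\in\mathbb R^D$ define $\chi_{j,\xi}(v)=\phi_j(\Psi_v-\xi)$. Since $\phi_j$ is radial and Lipschitz, $\int(\phi_j(x+h)-\phi_j(x))^2dx\le|h|^2\int(\partial_1\phi_j)^2$. We obtain

$$\int\chi_{j,\xi}(v)\,d\xi=1,\qquad V_j\!\int\chi_{j,\xi}(v)^2d\xi\le2,\qquad V_j\!\int\mathcal E(\chi_{j,\xi})\,d\xi\le\frac{4(D+2)}{\Delta_j^2}. \tag{6}$$

Order the vertices with $o$ first. Let $\mathbf r_{j,\xi}$ be the value of $F$ at the first vertex where $\chi_{j,\xi}>0$, or $0$ if there is none. Then $|F_v-\mathbf r_{j,\xi}|\le2\Delta_j$ whenever $\chi_{j,\xi}(v)>0$. Also $\mathbf r_{j,\xi}=0$ whenever $\chi_{j,\xi}(o)>0$.

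With $F^j=\int\chi_{j,\xi}\otimes\mathbf r_{j,\xi}\,d\xi$, we split $F$ into $J+2$ layers:

$$F=(F-F^0)+\sum_{j<J}(F^j-F^{j+1})+F^J .$$

In the decompositions below, a term $\mathbf p\otimes\mathbf r$ with $p_o\neq0$ always has $\mathbf r=0$. We discard zero terms, so (5) applies to those that remain.

*The finest layer* is $\sum_{v\in U}\mathbf e_v\otimes(F_v-F^0_v)$. Its cost is at most $N\cdot2\Delta_0\sqrt{\mu_N}=2\sqrt N$.

*A middle layer* is

$$F^j-F^{j+1}=\iint\mathbf p_{\xi,\xi'}\otimes(\mathbf r_{j,\xi}-\mathbf r_{j+1,\xi'})\,d\xi\,d\xi',\qquad\mathbf p_{\xi,\xi'}=\chi_{j,\xi}\,\chi_{j+1,\xi'} .$$

Where $\mathbf p_{\xi,\xi'}\ne0$, the vector coefficient has length at most $6\Delta_j$. Next, $\iint s(\mathbf p_{\xi,\xi'})=NV_jV_{j+1}$. Finally, (6) and the inequality $(xy-x'y')^2\le2(x-x')^2y^2+2x'^2(y-y')^2$ give

$$V_jV_{j+1}\iint\mathcal E(\mathbf p_{\xi,\xi'})\le\frac{20(D+2)}{\Delta_j^2}.$$

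By Cauchy–Schwarz the layer costs at most $6\sqrt{20N(D+2)}\le27\sqrt{N(D+2)}$.

*The coarsest layer* is $F^J$. Here

$$\int|\mathbf r_{J,\xi}|^2s(\chi_{J,\xi})\,d\xi\le V_J\sum_{v\in U}\big(2|F_v|^2+8\Delta_J^2\big)\le10N\Delta_J^2V_J .$$

By (6) and Cauchy–Schwarz its cost is at most $\sqrt{40N(D+2)}$.

The total cost is therefore at most $W=27(J+2)\sqrt{N(D+2)}$, and $4W^2\le\Lambda$ when $C_0$ is large. Call a term *good* if $q(\mathbf p)\ge1/(2W)$. Integrating (5) over the decomposition gives $\mathcal E(F)=1$ on the left. The terms that are not good contribute at most $1/2$ on the right. Since $q\le1$, the good terms have total cost at least $1/2$. In particular a good term exists.

*Finding a good term.* In some layer the good terms cost at least $1/(2J+4)$. The finest layer can be searched in full. In any other layer, draw $v\in U$ uniformly, and then draw $\xi$ (and $\xi'$) uniformly from the balls of the relevant radii around $\Psi_v$. The resulting density is $s(\mathbf p)/(NV_jV_{j+1})$, or $s(\mathbf p)/(NV_J)$ in the coarsest layer.

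Let $P$ be the probability of drawing a good term. Apply Cauchy–Schwarz to the good terms only, using $|\mathbf r_{J,\xi}|\le\sqrt N\Delta_J$ in the coarsest layer. Their cost is then at most $27N\sqrt{(D+2)P}$. In the layer singled out above, this forces $P\ge1/(4NW^2)$. As $q$ can be evaluated directly, polynomially many trials per layer suffice in expectation. □

### 5.2 Problem (P3)

Here the directions must have sum zero. Subtracting the mean would destroy their small support, so we combine them in pairs of comparable support size.

**Lemma 4.** *For (P3) and every linear map $\mathbf M$ on $\mathcal X$, there is a unit vector $\mathbf p\in\mathcal X$ such that*

$$\|\mathbf M^\dagger\mathbf p\|^2\ge\frac{s(\mathbf p)}{21\Lambda}\,\|\mathbf M\|^2_{HS}.$$

*It can be found in expected polynomial time.*

*Proof.* We first work in $\mathbb R^U$. Start from $\mathbf B_0=0$. Let $\mathbf p_t$ be given by Lemma 3 for the map $e^{-\mathbf B_{t-1}/2}$, and put $\mathbf B_t=\mathbf B_{t-1}+\mathbf p_t\mathbf p_t^\dagger$.

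The Golden–Thompson inequality [Bha97, §IX.3] states that $\operatorname{tr}e^{\mathbf X+\mathbf Y}\le\operatorname{tr}(e^{\mathbf X}e^{\mathbf Y})$ for self-adjoint $\mathbf X,\mathbf Y$. Since $e^{-\mathbf p_t\mathbf p_t^\dagger}=\mathbf I-(1-e^{-1})\mathbf p_t\mathbf p_t^\dagger$, it gives

$$\operatorname{tr}e^{-\mathbf B_t}\le\Big(1-\frac{s(\mathbf p_t)}{2\Lambda}\Big)\operatorname{tr}e^{-\mathbf B_{t-1}} .$$

Stop when $\sum_ts(\mathbf p_t)$ first reaches $4\Lambda\log N$. This sum is then at most $5\Lambda\log N$, and the trace is at most $1/N$. The vectors $\mathbf q_t=\mathbf p_t/\sqrt{\log N}$ therefore satisfy

$$\sum_t\mathbf q_t\mathbf q_t^\dagger\succeq\mathbf I,\qquad\sum_ts(\mathbf q_t)\|\mathbf q_t\|^2\le5\Lambda. \tag{7}$$

Divide these vectors into at most $1+\log_2N$ classes according to the value of $\lfloor\log_2s(\mathbf q_t)\rfloor$. Within one class let $m_t=\mathbf 1^\top\mathbf q_t$ and $S=\sum m_t^2$. If $S=0$, keep the class. Otherwise replace it by the vectors

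$$\mathbf q_{tt'}=\frac{m_{t'}\mathbf q_t-m_t\mathbf q_{t'}}{\sqrt{2S}}\in\mathcal X,$$

indexed by ordered pairs from the class. Expanding the products shows that

$$\sum_{t,t'}\mathbf q_{tt'}\mathbf q_{tt'}^\dagger=\sum_t\mathbf q_t\mathbf q_t^\dagger-\mathbf z\mathbf z^\dagger,\qquad\mathbf z=S^{-1/2}\sum_tm_t\mathbf q_t .$$

Taking traces, the sum of the squared norms does not increase. Each new support is at most four times as large as any old support in the class. So the second sum in (7) is now at most $20\Lambda$.

The new family lies in $\mathcal X$. It satisfies $\sum_{\mathbf q}\langle\mathbf q,\mathbf x\rangle^2\ge\|\mathbf x\|^2$ for all $\mathbf x\in\mathcal X$ orthogonal to the vectors $\mathbf z$ of the classes. By the Courant–Fischer theorem, $\sum_{\mathbf q}\mathbf q\mathbf q^\dagger$ has at most $1+\log_2N$ eigenvalues below 1 on $\mathcal X$. Add corresponding orthonormal eigenvectors to the family. As $N(1+\log_2N)\le\Lambda$, we obtain

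$$\sum_{\mathbf q}\mathbf q\mathbf q^\dagger\succeq\mathbf I\ \text{ on }\mathcal X,\qquad\sum_{\mathbf q}s(\mathbf q)\|\mathbf q\|^2\le21\Lambda .$$

Thus $\sum_{\mathbf q}\|\mathbf M^\dagger\mathbf q\|^2\ge\|\mathbf M\|_{HS}^2$, and some non-zero member of the family, once normalized, has the required property. The family has polynomial size and can be searched in full. □

## 6 Relaxation Schedules

### 6.1 Line Searches as Vertex Updates

**Lemma 5.** *Let $\mathbf p\in\mathcal X$ be a unit vector. For (P1) and (P2), assume that its support is connected in $G^{(U)}$. Then $\mathbf I-\mathbf p\mathbf p^\dagger$ is the product of an $(n+a)^{O(1)}$-bounded sequence of at most $588\,s(\mathbf p)$ vertex relaxations.*

*Proof.* We check the hypotheses of Lemma 2 with $\Gamma=(n+a)^3$, using (1).

In all three problems $\mathbf p=\sum_vp_v\mathbf h_v$; for (P3) this holds because $\sum_vp_v=0$. So $\mathbf p=\sum_v\pi_v\hat{\mathbf h}_v$ with $\pi_v=p_v\|\mathbf h_v\|$, and

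$$\sum_v|\pi_v|\le\sqrt{N\mu_N}\,|\mathbf p|\le\sqrt{N\kappa}\le\Gamma .$$

Since $1=\sum_v\pi_v\langle\mathbf p,\hat{\mathbf h}_v\rangle$, some $v_0$ in the support has $|\langle\mathbf p,\hat{\mathbf h}_{v_0}\rangle|\ge1/\Gamma$.

For $u\ne v$, the Euclidean cosine of $\mathbf h_u$ and $\mathbf h_v$ is $0$ or $-1/(N-1)$, so their Euclidean sine is at least $1/2$. Their sine in our inner product is $\min_t\|\mathbf h_u-t\mathbf h_v\|/\|\mathbf h_u\|$, which is at least $1/(2\sqrt\kappa)\ge1/\Gamma$.

It remains to find a sequence of vertices that starts at $v_0$, covers the support in $m\le2(s(\mathbf p)-1)$ moves, and has consecutive cosines at least $1/\Gamma$ in absolute value. We then assign $\pi_v$ to the first visit of $v$ and zero to later visits, and Lemma 2 applies.

**Problems (P1) and (P2).** Take the depth-first tour of a spanning tree of the support. Adjacent vertices have $\langle\mathbf h_u,\mathbf h_v\rangle=-1$, so the absolute cosine is at least $1/(n+a)$.

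**Problem (P3).** Let $b_v=(\mathbf A\mathbf 1)_v$ be the number of labelled neighbors of $v$, and let $\delta=\sum_vb_v$. Choose $u$ with $b_u$ largest, so that $b_u\ge1$. For every $v\ne u$ we have $\delta\le(N-1)b_u+b_v$, and hence

$$\langle\mathbf h_u,\mathbf h_v\rangle=A_{uv}-\frac{b_u+b_v}{N}+\frac{\delta}{N^2}\le-\frac{b_u}{N^2}.$$

The absolute cosine between $\mathbf h_u$ and every other $\mathbf h_v$ is thus at least $1/(nN^2)$. Starting from $v_0$, alternate between $u$ and the remaining vertices of the support. □

### 6.2 Convergence of the Schedules

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $G$ and $K$ as in Sect. 2, and each of (P1), (P2) and (P3), there is a periodic schedule, depending only on $G$, $K$ and $a$, with period $T\le CN\log^2N\log^2(2\kappa)$, such that:*

1. *For all labels, all feasible $\mathbf g^{(0)}$ and every multiple $k$ of $T$,*

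$$E(\mathbf g^{(k)})-E(\mathbf g^*)\le c^k\big(E(\mathbf g^{(0)})-E(\mathbf g^*)\big),\qquad c=1-\frac1{CN\log N\log^2(2\kappa)} .$$

2. *For every other $k$ the same inequality holds with an extra factor $(n+a)^C$. The schedule is $(n+a)^C$-bounded, and its factors satisfy $|\omega|\le(n+a)^C$.*
3. *The schedule can be computed in expected polynomial time.*

Running whole periods and using (1) gives the number of steps.

**Corollary 1.** *For $0<\epsilon<1$, each of the three problems is solved to relative energy error $\epsilon$ by*

$$k_{max}=O\big(N\log N\,\log^2(2\kappa)\,\log(N/\epsilon)\big)=O\big(n\log^3n\,\log(n/\epsilon)\big)$$

*relaxations, uniformly in $l\ge1$ and in $a$.*

*Proof of Theorem 1.* Put $\Lambda'=21\Lambda$, and let $\mathbf M_0$ be the identity on $\mathcal X$. Given $\mathbf M_{t-1}$, choose $\mathbf p_t$ by Lemma 3 for (P1) and (P2), or by Lemma 4 for (P3). Set $\mathbf M_t=(\mathbf I-\mathbf p_t\mathbf p_t^\dagger)\mathbf M_{t-1}$. By (4),

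$$\|\mathbf M_t\|^2\le\|\mathbf M_t\|_{HS}^2\le N\exp\Big(-\frac1{\Lambda'}\sum_{i\le t}s(\mathbf p_i)\Big).$$

Stop when $\sum_is(\mathbf p_i)$ first reaches $2\Lambda'\log N$. This sum is then at most $3\Lambda'\log N$, and $\|\mathbf M_t\|^2\le1/N$.

Replace each projection by its sequence from Lemma 5. This gives one period, of length $T\le1764\,\Lambda'\log N$, whose product is exactly $\mathbf M_t$. Neither the labels nor the starting point have been used. A period multiplies the excess energy by at most

$$\frac1N\le\exp\Big(-\frac{T}{1764\,\Lambda'}\Big)\le\Big(1-\frac1{3528\,\Lambda'}\Big)^T ,$$

which proves part 1.

A run of consecutive steps either lies within one sequence from Lemma 5, or consists of the end of one sequence, some complete sequences, and the beginning of another. The product of each complete sequence is an orthogonal projection. So the schedule is $B$-bounded with $B=(n+a)^{O(1)}$, and in particular $|1-\omega|\le B$ at every step. For $jT\le k<(j+1)T$, the excess energy has been multiplied by at most $B^2N^{-j}\le B^2Nc^k$. This proves part 2.

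There are polynomially many directions $\mathbf p_t$, each found in expected polynomial time. The factors are given explicitly by the proofs of Lemmas 1 and 2. This proves part 3. □

### 6.3 Summary

Table 1 lists the worst-case number of steps per constant-factor reduction of the excess energy. As in [MH06], the ratio $l/n$ and the parameter $a$ are fixed, although Theorem 1 needs neither restriction. Its entries are averages over a period.

**Table 1.** Numbers of Steps

| Method | (P1) | (P2) | (P3) |
|---|---|---|---|
| Steepest descent, $\omega=1$ [MH06] | $O(n^4)$ | $O(n^2)$ | $O(n^4)$ |
| Any order, $\omega=1$ (Proposition 1) | $\Omega(n^4)$ | $\Omega(n^2)$ | $\Omega(n^4)$ |
| Accelerated coordinate descent [LS13, AQRY16] | $O(n^{5/2})$ | $O(n^{3/2})$ | – |
| **Theorem 1** | $O(n\log^3n)$ | $O(n\log^3n)$ | $O(n\log^3n)$ |

## 7 Discussion and Remarks

**Optimality in $N$.** A product of fewer than $\dim\mathcal X$ relaxations fixes a non-zero error, namely any error orthogonal to all the directions used. Every schedule that contracts all errors therefore has at least $N-1$ steps. For $n^{-O(1)}\le\epsilon<1$, Corollary 1 is thus optimal among schedules on every graph, up to a factor $O(\log^4n)$.

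**The Energy Has to Rise.** Our schedules increase the energy temporarily. The barbell graph, a standard example of slow averaging, shows that this cannot be avoided.

**Proposition 1.** *For every $l\ge1$ and $N=4r-1$ with $r\ge2$, there is a graph with the following property. Each problem has a starting point from which, however the steps are chosen, dividing the excess energy by 4 requires*

1. *at least $Z/4$ relaxations if all factors equal 1;*
2. *at least $\sqrt Z/(4B)$ relaxations if the norm of the error never exceeds $B$ times its initial value.*

*Here $Z=\Omega(N^4)$ for (P1) and (P3), and $Z=\Omega(N^2/(a+N^{-2}))$ for (P2).*

*Proof.* Join two cliques $C_+$ and $C_-$, of $r$ vertices each, by a path of $2r$ edges. Attach the labelled vertices as leaves to the midpoint of the path. On $\mathcal X$ define

$$\ell(\mathbf x)=\sqrt{r-1}\,\Big(\sum_{v\in C_+}x_v-\sum_{v\in C_-}x_v\Big).$$

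Outside the cliques $\ell(\mathbf h_v)=0$. A clique vertex has no labelled neighbor, so $\|\mathbf h_v\|^2\ge d_v\ge r-1$ in all three problems. Hence $|\ell(\hat{\mathbf h}_v)|\le1$ for every $v$.

Take as initial error the vector $\mathbf x_0\in\mathcal X$ with $\ell=\langle\mathbf x_0,\cdot\rangle$, and let $Z=\|\mathbf x_0\|^2$. The function $\mathbf x$ that equals $\pm1$ on $C_\pm$ and is linear on the path has sum zero. It gives

$$Z\ge\frac{\ell(\mathbf x)^2}{\|\mathbf x\|^2}\ge\frac{4r^2(r-1)}{2/r+aN}.$$

Let $t_i=\|\mathbf x_i-\mathbf x_{i-1}\|$ be the step lengths. If $\|\mathbf x_k\|\le\|\mathbf x_0\|/2$, then

$$\sum_{i\le k}t_i\ge\ell(\mathbf x_0)-\ell(\mathbf x_k)\ge Z/2 .$$

With unit factors, step $i$ lowers the energy by $t_i^2$. So $\sum_it_i^2\le Z$, and Cauchy–Schwarz gives $k\ge Z/4$. In the second case $t_i\le2B\sqrt Z$, which gives the other bound. □

**The Threshold at $\omega=2$.** Factors in $[0,2]$ never increase the energy. By Proposition 1 with $B=1$, they need $\Omega(N^2)$ steps for (P1) and (P3) in the worst case.

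Now fix $0<\eta\le1$. Every multiplier in Theorem 1 can be written as $(-1-\eta)^j\theta'$, with $|\theta'|\le1$ and $j=O(\eta^{-1}\log(n+a))$. The corresponding step equals $j$ relaxations of the same vertex with factor $2+\eta$, followed by one with a factor in $[0,2]$. Corollary 1 therefore holds with all factors in $[0,2+\eta]$, at the price of a further factor $O(\eta^{-1}\log(n+a))$.

**Precision of the Factors.** The solution $\mathbf g^*$ is a fixed point for any factors. Suppose each factor in a $B$-bounded period is changed by at most $\varepsilon$. Expanding the product shows that it changes in norm by at most $B((1+\varepsilon B)^T-1)$. Some $\varepsilon=(n+a)^{-O(1)}$ thus keeps the norm of a period below $N^{-1/4}$. Factors with $O(\log(n+a))$ bits are enough for Corollary 1.

**Limitations.** The constants are large, and computing the schedule costs more than solving one instance directly. The schedule must also be stored, although running it changes only the vertex values. Theorem 1 determines the number of relaxations up to logarithms; we do not propose it as a practical solver.

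## 8 Conclusion

With a suitable fixed order and fixed relaxation factors, the vertex updates of [MH06] solve all three learning problems in a nearly linear number of steps on every graph. Exact line search cannot achieve this, and for (P1) and (P3) neither can any sequence of relaxations that never raises the energy. We do not know whether $O(N)$ relaxations always suffice to halve the error, or whether a schedule of nearly linear length can be found in nearly linear time.

## References

[AK07] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[ANP25] G. Amir, F. Nazarov, and Y. Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411, 2025.

[AP25] J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 72, 2025.

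[AQRY16] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In *ICML*, 2016.

[BC92] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21, 1992.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[GO12] M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.*, 437, 2012.

[GPZ25] C. Gan, Y. Peres, and J. Zuo. Convergence rate of $\ell^p$-relaxation on a graph to a $p$-harmonic function with given boundary values. arXiv:2512.05424, 2025.

[Gri94] M. Griebel. Multilevel algorithms considered as iterative methods on semidefinite systems. *SIAM J. Sci. Comput.*, 15, 1994.

[HJPW21] M. Henzinger, B. Jin, R. Peng, and D. Williamson. Cut-toggling and cycle-toggling for electrical flow and other $p$-norm flows. arXiv:2109.00653, 2021.

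[JL84] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[JS21] A. Jambulapati and A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. In *SODA*, 2021.

[KOSZ13] J. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *STOC*, 2013.

[LOT14] J. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.

[LS13] Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In *FOCS*, 2013.

[MH06] S. Marié and M. Herbster. On convergence of the method of relaxations, an application to learning on a graph. Draft, University College London, 2006.

[NSL+15] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

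[Pae86] A. Paeth. A fast algorithm for general raster rotation. In *Graphics Interface*, 1986.

[She17] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. In *SODA*, 2017.

[ST14] D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

[YM14] X. Yang and R. Mittal. Acceleration of the Jacobi iterative method by factors exceeding 100 using scheduled relaxation. *J. Comput. Phys.*, 274, 2014.

[You54] D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76, 1954.
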